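# Hausdorff Dimension, Heavy Tails, and Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for heavy-tailed models of stochastic gradient descent (SGD) replace the number of parameters by the Hausdorff dimension of the trajectory. Being upper bounds, they leave open whether this dimension really counts parameters. We show that it does, in the exact sense of Wilks and Akaike. In fixed-design least squares, the best point of a symmetric stable trajectory of dimension $\delta$ has expected generalization gap exactly $2\sigma^2\delta/m$ on $m$ observations, whatever the signal and the number of weights. In smooth well-specified models, selecting a checkpoint near a local minimum gives a likelihood ratio statistic that converges to $\chi^2_\delta$, with $\delta$ in general not an integer. The results cover equations with drift and state-dependent, layer-wise tail indices, where $\delta$ is the dimension of the process frozen at the minimum. They also cover small-step SGD with bounded gradients, where $\delta=2$. When the Hausdorff dimension differs from the largest tail index, it is the dimension that appears.

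## 1 Introduction

A model with weights $w\in\mathbb R^d$ is usually fitted to a sample $S=(z_1,\dots,z_n)$ by solving

$$\min_{w}\ \hat{\mathcal R}(w,S):=\frac1n\sum_{i=1}^n\ell(w,z_i) \tag{1}$$

with SGD. For a step size $\eta$ and random batches $B_k$ of size $B$, its iterates are

$$w_{k+1}=w_k-\frac\eta B\sum_{i\in B_k}\nabla\ell(w_k,z_i). \tag{2}$$

To account for heavy tails in the gradient noise, Şimşekli et al. [1] model (2) by the stochastic differential equation (SDE)

$$\mathrm dW_t=-\nabla\hat{\mathcal R}(W_t,S)\,\mathrm dt+\Sigma_1(W_t)\,\mathrm dB_t+\Sigma_2(W_t)\,\mathrm dL_t^{\boldsymbol\alpha(W_t)}, \tag{3}$$

where $B_t$ is a Brownian motion and the coordinates of $L^{\boldsymbol\alpha}$ are stable with state-dependent indices. They bound the generalization gap along the trajectory in terms of its Hausdorff dimension, which they interpret as an intrinsic number of parameters. Their experiments freeze the coefficients at a local minimum $w_S$, give each layer $l$ one index, and use $\beta_S=\max_l\alpha_l(w_S)$ as a capacity metric.

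Later work refined the geometric term [2] and the term that measures dependence on the data [3], or replaced the latter by a stability parameter [4]. Bounds for a single iterate show that heavier tails can help or hurt [5, 6], and experiments have questioned fractal dimensions as predictors of generalization [7]. The dimension enters this theory through inequalities.

In classical statistics the number of parameters enters through identities. If $k$ parameters of a regular, well-specified model are fitted to $m$ observations, twice the log-likelihood ratio tends to $\chi^2_k$ [8], and the expected gap is asymptotically $k/m$ [9]. In least squares the gap is $2\sigma^2k/m$, a formula that is used to define the degrees of freedom of other procedures [10].

Now suppose that the only thing fitted is *which point of the trajectory to keep*. This is checkpoint selection, whose optimism is visible in practice [11]. **How many parameters does this choice cost?** The classical theory requires a tangent cone [12], which a fractal path need not have. One would also expect the answer to depend on $d$, on the Hessian, and on the shape of the noise. It turns out to depend on the Hausdorff dimension alone. We make two contributions.

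(i) We find the law of the distance from a point to the trajectory of a Markov process whose occupation measure is asymptotically symmetric and homogeneous of degree $\delta$. The nearest-point map is nonlinear, but its mean is linear and has trace $\delta$. The squared norm of a Gaussian vector splits into independent $\chi^2_\delta$ and $\chi^2_{d-\delta}$ parts, as it would for a subspace of dimension $\delta$.

(ii) We verify this hypothesis for stable processes, for motions with independent stable blocks, for the SDE (3), and for SGD. We then derive exact finite-sample formulas for least squares, and Wilks and Akaike theorems for smooth losses.

The closest earlier result concerns rotationally invariant stable processes. By a formula of Blumenthal, Getoor and Ray [13], the normalized squared distance to the range has a beta law, and the law of the nearest point is computed in [14]. In that special case our Theorem 1 can be deduced from these works. In learning problems, however, the loss determines the metric and the noise is rarely rotationally invariant.

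Our proof uses the classical equilibrium density of a ball and the method of integrating along chords, which goes back to Newton and to Pólya and Szegő [15]. The good behavior of such densities under anisotropic kernels is also known from the study of Riesz energies [16]. A Bayesian relative of our question is the MMSE dimension of Wu and Verdú [17], which concerns posterior means at small noise. To our knowledge, the Hausdorff dimension of a trajectory has not previously been identified as its number of degrees of freedom.

## 2 Technical Background

**Stable processes.** A Lévy process $X$ is symmetric $\alpha$-stable, $0<\alpha\le2$, if $X_t$, $-X_t$ and $t^{1/\alpha}X_1$ have the same law. We assume no rotational invariance. The *rank* of $X$ is the dimension of the linear span of the support of $X_1$. On this span $X_1$ has a bounded continuous density, which is positive at $0$.

The generator of a one-dimensional stable motion along a vector $\sigma$ is

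$$A_{\sigma,\alpha}g(w)=c_\alpha\int_0^\infty\frac{g(w+u\sigma)+g(w-u\sigma)-2g(w)}{u^{1+\alpha}}\,\mathrm du,\qquad c_\alpha=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi},$$

for $\alpha<2$, and $A_{\sigma,2}g=\sigma^\top\nabla^2g\,\sigma$. It multiplies $e^{i\langle\xi,w\rangle}$ by $-|\langle\sigma,\xi\rangle|^\alpha$.

**Homogeneous measures.** We call a nonzero Radon measure $U$ on $\mathbb R^d$ *symmetric of degree $\delta>0$* if $U(sA)=|s|^\delta U(A)$ for all Borel sets $A$ and all real $s\ne0$. After multiplying $U$ by a constant, polar coordinates give a random unit vector $\theta$ such that

$$U\phi(y):=\int\phi(y+v)\,U(\mathrm dv)=\mathbb E\int_{\mathbb R}\phi(y+s\theta)\,|s|^{\delta-1}\,\mathrm ds. \tag{4}$$

We associate with $U$ the matrix $P:=\delta\,\mathbb E[\theta\theta^\top]$, whose trace is $\delta$.

**Nearest points.** For a closed set $K\ni0$, let $\Pi_K(x)$ be a point of $K$ nearest to $x$. All minimizers are chosen measurably, and the results hold for any such choice. Put

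$$D_K(x):=\|x\|^2-\operatorname{dist}(x,K)^2=\sup_{v\in K}\big(2\langle x,v\rangle-\|v\|^2\big).$$

Then $0\le D_K(x)\le\|x\|^2$ and $\|\Pi_K(x)\|\le2\|x\|$. The function $D_K$ is locally Lipschitz, uniformly in $K$.

**Fractional degrees of freedom.** We write $\chi^2_\delta$ for the gamma law with shape $\delta/2$ and scale $2$, with $\chi^2_0=0$. Its $j$-th moment is $[\delta]_j:=\delta(\delta+2)\cdots(\delta+2j-2)$.

## 3 Hausdorff Dimension and Degrees of Freedom

**Mathematical setup.** Let $S$ consist of the first $n$ terms of an i.i.d. sequence, and let $\mathcal R(w)=\mathbb E\,\ell(w,z)$. For general losses we work near a regular local minimum.

**H1.** *The first three derivatives of $\ell(\cdot,z)$ are continuous and bounded, uniformly in $z$. There is a closed ball $\Theta$ with center $w^*$ such that $\ell(w^*,\cdot)$ is bounded, $\nabla\mathcal R(w^*)=0$, and $\nabla^2\mathcal R\succ0$ on $\Theta$.*

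Write $H=\nabla^2\mathcal R(w^*)$ and $J=\operatorname{Cov}\nabla\ell(w^*,z)$. For the log-loss of a regular, well-specified model, $J=H$. Let $w_S$ minimize $\hat{\mathcal R}(\cdot,S)$ on $\Theta$. By the uniform law of large numbers, almost surely $w_S\to w^*$, so $\nabla\hat{\mathcal R}(w_S,S)=0$ for large $n$.

Our processes are time-homogeneous, right-continuous, and strong Markov for a right-continuous filtration. Time may be discrete, in which case time integrals are sums.

**Occupation dimension and Feller processes.** The following property describes a trajectory at the scale that the data can resolve.

**Definition 1.** *Processes $Y^n$ in $\mathbb R^d$ with horizons $T_n\in(0,\infty]$ have occupation dimension $\delta\in(0,2]$ if there are constants $c_n>0$ and a symmetric measure $U$ of degree $\delta$ such that*

$$\frac1{c_n}\,\mathbb E_y\int_0^{jT_n}\phi(Y^n_t)\,\mathrm dt\longrightarrow U\phi(y)$$

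*locally uniformly in the starting point $y$, for all $\phi\in C_c(\mathbb R^d)$ and $j=1,2$.*

Invertible linear maps preserve this property. For Lévy processes, $\delta$ is the Hausdorff dimension.

**Proposition 1.**

*(a) If $X$ is a Lévy process and $Y^n=\sqrt nX$, with $T_n=1$, has occupation dimension $\delta$, then $\dim_{\mathrm H}X([0,1])=\delta$ almost surely.*

*(b) Let $X$ be symmetric $\alpha$-stable with rank greater than $\alpha$. The constant sequence $Y^n=X$, with $T_n=\infty$, has occupation dimension $\alpha=\dim_{\mathrm H}X([0,\infty))$, and*

$$P=\alpha\,\frac{\mathbb E\big[\|X_1\|^{-\alpha-2}X_1X_1^\top\big]}{\mathbb E\|X_1\|^{-\alpha}}. \tag{5}$$

*(c) Let $d\ge2$, and let $X=(X^1,X^2,\dots)$ have independent symmetric stable blocks of full rank, with sizes $d_1,d_2,\dots$ and indices $\alpha_1>\alpha_2>\cdots$. Then $\sqrt nX$, with $T_n=1$, has occupation dimension*

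$$\delta=\begin{cases}\alpha_1,&\alpha_1\le d_1,\\ 1+\alpha_2(1-1/\alpha_1),&\alpha_1>d_1=1.\end{cases}$$

All proofs are in the supplementary document. The values in (c) are the known Hausdorff dimensions of these processes [19, 20]. What we need is the convergence in Definition 1.

With one tail index per layer, the generator of (3) is

$$\mathcal Lg(w)=-\langle\nabla\hat{\mathcal R}(w,S),\nabla g(w)\rangle+\sum_l\sum_{i\in I_l}A_{\sigma_i(w),\alpha_l(w)}\,g(w). \tag{6}$$

Here the $\sigma_i$ are the columns of $\Sigma_2$, grouped into layers $I_l$. The Brownian term, if present, is one more group, with index $2$ and the columns of $\Sigma_1/\sqrt2$.

**Proposition 2.** *Assume H1. The following hold for almost every data sequence.*

*(a) Let $W$ solve the martingale problem for (6) on $C_b^\infty$. Suppose that the $\sigma_i$ are bounded and continuous, and that the $\alpha_l:\mathbb R^d\to[\alpha_-,2]$ are Lipschitz, with $\alpha_->0$. Suppose also that $\alpha_1(w^*)>\alpha_l(w^*)$ for $l\ne1$, that $|I_1|\ge3$, and that the vectors $\sigma_i(w^*)$, $i\in I_1$, are linearly independent. Then $\sqrt n(W-w_S)$, with $T_n=1$, has occupation dimension $\alpha_1(w^*)$.*

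*(b) Let $d\ge3$ and $J\succ0$. Run (2) with fixed $B$, sampling with replacement, and with $n\eta\to\infty$ and $\sqrt n\eta\to0$. Then $\sqrt n(w_k-w_S)$, with $T_n=\lceil1/\eta\rceil$, has occupation dimension $2$.*

In (a), $\delta$ is the limit of the capacity metric $\beta_S$ of [1]. It is also the Hausdorff dimension of the Lévy motion obtained by freezing the noise coefficients at $w^*$. In (b), $\delta$ is the dimension of the approximating Brownian path.

**Projecting onto a trajectory.** Our first main result says that these trajectories behave on average like subspaces of dimension $\delta$.

**Theorem 1.** *Let $Y^n$ have occupation dimension $\delta$ and start at $0$. Let $K_n$ be the closure of its range up to time $T_n$.*

*(i) For $x\in\mathbb R^d$ and $\lambda>0$,*

$$\mathbb E\,e^{-\lambda\operatorname{dist}(x,K_n)^2}\longrightarrow\frac{\int e^{-\lambda\|x-v\|^2}\,U(\mathrm dv)}{\int e^{-\lambda\|v\|^2}\,U(\mathrm dv)}.$$

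*(ii) For integers $j\ge1$, locally uniformly in $x$,*

$$\mathbb E\,D_{K_n}(x)^j\longrightarrow\frac{[\delta]_j}{[1]_j}\,\mathbb E\langle x,\theta\rangle^{2j}. \tag{7}$$

*Moreover $0\preceq P\preceq I$, and for every $x$,*

$$\mathbb E\,D_{K_n}(x)\to x^\top Px,\qquad\mathbb E\,\Pi_{K_n}(x)\to Px.$$

*(iii) If $Z\sim\mathcal N(0,I_d)$ is independent of $K_n$, then $\big(D_{K_n}(Z),\operatorname{dist}(Z,K_n)^2\big)$ converges in law to a pair of independent $\chi^2_\delta$ and $\chi^2_{d-\delta}$ variables.*

*In the setting of Proposition 1(b), all these limits are equalities.*

**Example 1.** Let one coordinate be a Brownian motion and another an independent Cauchy process. The indices are $2$ and $1$, the Hausdorff dimension is $3/2$, and the limit of $D_{K_n}(Z)$ is $\chi^2_{3/2}$. Thus neither tail index gives the answer.

Symmetry cannot simply be dropped. The range of a constant drift is a half-line, which has dimension $1$ but satisfies $\mathbb E D_K(Z)=1/2$.

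**Generalization identities via Hausdorff dimension.** We begin with fixed-design least squares, which needs no asymptotics. Let $\Phi\in\mathbb R^{m\times d}$ and $y=f+\xi$, where $f\in\mathbb R^m$ is arbitrary, $\mathbb E\xi=0$, and $\operatorname{Cov}\xi=\sigma^2I$ with $\sigma>0$. In this setting the risks and the gap are

$$\hat{\mathcal R}(w)=\tfrac1m\|y-\Phi w\|^2,\qquad\mathcal R(w)=\tfrac1m\|f-\Phi w\|^2+\sigma^2,\qquad G=\mathcal R-\hat{\mathcal R}.$$

Let $\mathcal W=\{w_0+L_t:t\ge0\}$, where $w_0$ is fixed and $L$ is symmetric $\alpha$-stable and independent of $\xi$. Both $w_0$ and the law of $L$ may come from training on other data. Choose $\hat w$ so that $\Phi\hat w$ is a point of the closure of $\Phi\mathcal W$ nearest to $y$.

**Theorem 2.** *Suppose that $X=\Phi L$ has rank greater than $\alpha$. Put $\delta=\dim_{\mathrm H}\mathcal W=\alpha$ and $r=f-\Phi w_0$, and define $P$ by (5).*

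*(i) The selected point satisfies*

$$\mathbb E\,G(\hat w)=\frac{2\sigma^2\delta}m,\qquad\mathbb E\,\mathcal R(\hat w)=\mathcal R(w_0)-\frac{r^\top Pr}m+\frac{\sigma^2\delta}m.$$

*(ii) If $\xi$ is Gaussian, then for every $\lambda>0$,*

$$\sup_{w\in\mathcal W}\Big\{G(w)-G(w_0)-\frac\lambda m\|\Phi(w-w_0)\|^2\Big\}\ \sim\ \frac{\sigma^2}{\lambda m}\,\chi^2_\delta.$$

*(iii) Repeat the selection $N$ times with the same data, each time starting an independent copy of $L$ from the point last selected. The final expected gap is*

$$\frac{2\sigma^2}m\operatorname{tr}\big(I-(I-P)^N\big)\le\frac{2\sigma^2N\delta}m.$$

The gap in (i) is that of a linear regression on $\delta$ features. It does not depend on $d$, the signal, or the starting point, and it depends on the design and the shape of $L$ only through the rank condition.

Heavier tails therefore always reduce the gap, but they need not reduce the risk. If $X$ is rotationally invariant in $\mathbb R^m$, then $P=(\alpha/m)I$, and lowering $\alpha$ lowers the risk exactly when $\|r\|^2<m\sigma^2$.

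Part (ii) is an exact law for a supremum over the whole trajectory. Stopping or discretizing the path, even in a data-dependent way, can only decrease that supremum.

We return to general losses. Let $W^{(S)}$ be a process started at $w_S$, and let $\mathcal W_S$ be the closure of its range up to time $T_n$.

**H2.** *For almost every data sequence, $\sqrt n(W^{(S)}-w_S)$ has occupation dimension $\delta$, with a nonrandom measure $U$.*

This holds for the processes of Proposition 2. It also holds for $w_S+\Sigma X$, with $X$ as in Proposition 1(c) and $\Sigma$ a fixed invertible matrix.

Let $S'$ be a validation sample of size $m$ from the same distribution, independent of $S$ and the trajectory. Let $\hat w$ minimize $\hat{\mathcal R}(\cdot,S')$ over $\mathcal W_S\cap\Theta$. Let $P$ be the matrix associated with the image of $U$ under $H^{1/2}$, and put $Q=H^{-1/2}JH^{-1/2}$.

**Theorem 3.** *Assume H1 and H2, and let $m/n\to\gamma\in(0,\infty)$. Then*

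$$\mathbb E\big[\mathcal R(\hat w)-\hat{\mathcal R}(\hat w,S')\big]=\frac{\operatorname{tr}(PQ)}m+o\Big(\frac1n\Big), \tag{8}$$

$$\mathbb E\big[\mathcal R(\hat w)-\mathcal R(w_S)\big]=\frac{\operatorname{tr}(PQ)}2\Big(\frac1m-\frac1n\Big)+o\Big(\frac1n\Big). \tag{9}$$

*If $J=H$, then $\operatorname{tr}(PQ)=\delta$ and, in law,*

$$\frac{2mn}{m+n}\big[\hat{\mathcal R}(w_S,S')-\hat{\mathcal R}(\hat w,S')\big]\to\chi^2_\delta,\qquad 2n\Big[\min_{\mathcal W_S\cap\Theta}\mathcal R-\mathcal R(w^*)\Big]\to\chi^2_{d-\delta}. \tag{10}$$

When $J=H$, equation (8) is Akaike's formula with $\delta$ parameters, and the first limit in (10) is Wilks's theorem. Since $2n[\mathcal R(w_S)-\mathcal R(w^*)]\to\chi^2_d$, the second limit says that an oracle choice of checkpoint removes the estimation error of exactly $\delta$ parameters. Without $J=H$, the trace lies between $\delta\lambda_{\min}(Q)$ and $\delta\lambda_{\max}(Q)$.

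By (9), in a well-specified model, selection near the minimum helps to leading order exactly when $\gamma>1$. For $\gamma<1$ it raises the risk by an amount proportional to $\delta$, so a trajectory of lower dimension does less harm.

## 4 Conclusion

For the choice of a point on the trajectory, the Hausdorff dimension is a parameter count: it gives both the constant in the generalization gap and the law of the likelihood ratio.

The results have limits. Theorem 3 keeps $d$ fixed and starts the trajectory at the minimum. It does not bound the worst-case gap on the sample that drives the gradient, which is the subject of [1–4]. The case where the dimension is smaller than the largest tail index is proved only for frozen coefficients. We have not tested the identities on neural networks.

---

# Supplementary Document

Throughout, $\varepsilon=n^{-1/2}$ and $\langle y\rangle=(1+\|y\|^2)^{1/2}$. Generic constants may change from line to line and do not depend on $n$.

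## S1 Additional Technical Background

### S1.1 Pruitt's Theorem

**Theorem S1** ([18]). *For a Lévy process $X$ in $\mathbb R^d$, let $u(r)=\int_0^1\mathbb P(\|X_t\|\le r)\,\mathrm dt$. Almost surely,*

$$\dim_{\mathrm H}X([0,1])=\sup\Big\{a\ge0:\limsup_{r\to0}r^{-a}u(r)<\infty\Big\}.$$

### S1.2 Integration Along Chords

For $0<\delta<2$, put $\kappa=\sin(\pi\delta/2)/\pi$. The following identity is classical.

**Lemma S1.** *For all $a,b>0$,*

$$\kappa\int_{-a}^b|s|^{\delta-1}\big((s+a)(b-s)\big)^{-\delta/2}\,\mathrm ds=1.$$

*Proof.* With $t=(s+a)(b-s)/s^2$, the integrand is $t^{-\delta/2}\,\mathrm ds/|s|$. Each $t>0$ comes from the two roots $s_-<0<s_+$ of $(1+t)s^2-(b-a)s-ab=0$. Both $|s_\pm|$ decrease in $t$, and $|s_+s_-|=ab/(1+t)$. The two contributions to $\mathrm ds/|s|$ therefore add up to $\mathrm dt/(1+t)$. Finally, $\int_0^\infty t^{-\delta/2}(1+t)^{-1}\,\mathrm dt=1/\kappa$. ∎

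Let $U$ be as in (4), with $\delta\le2$. Fix $x$ and put $O_q=\{v:\|v-x\|^2<q\}$. For a continuous function $k\ge0$ on $[0,\infty)$, define

$$\phi_k(v)=\begin{cases}\kappa\int_0^\infty k(\|v-x\|^2+t)\,t^{-\delta/2}\,\mathrm dt,&\delta<2,\\ k(\|v-x\|^2),&\delta=2.\end{cases}$$

If $k$ has compact support, then $\phi_k\in C_c(\mathbb R^d)$.

**Lemma S2.** *There is a measurable function $F(q,y)\ge0$ such that:*

*(a) $F(q,y)=1$ for $y\in O_q$;*

*(b) $U\phi_k(y)=\int_0^\infty k(q)F(q,y)\,\mathrm dq$;*

*(c) $F(q,0)\le\sup\{U\nu(0):0\le\nu\in C_c(O_q),\ U\nu\le1\text{ on }O_q\}$.*

*Proof.* For $\delta<2$, let $\mu_q=\kappa(q-\|\cdot-x\|^2)^{-\delta/2}\mathbf 1_{O_q}$ and $F(q,y)=U\mu_q(y)$. If $y\in O_q$, then $q-\|y+s\theta-x\|^2=(s+a)(b-s)$ for some $a,b>0$. So (a) follows from (4) and Lemma S1. Tonelli's theorem gives (b). Approximating $\mu_q$ monotonically from below gives (c).

For $\delta=2$, write

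$$q-\|y+s\theta-x\|^2=\omega-(s-b)^2,\qquad b=\langle x-y,\theta\rangle,\quad\omega=q-\|x-y\|^2+b^2\le q.$$

Define $F(q,y)=\mathbb E\big[\max(1,|b|/\sqrt\omega);\ \omega>0\big]$. If $y\in O_q$, then $\omega>b^2$, which gives (a).

For (b), change variables in (4) from $s$ to $q=\|y+s\theta-x\|^2$. The preimages of $q$ are $b\pm\sqrt\omega$, and their total weight is

$$\frac{|b+\sqrt\omega|+|b-\sqrt\omega|}{2\sqrt\omega}=\max(1,|b|/\sqrt\omega).$$

For (c), take $0<\delta'<2$. Let $\pi'$ be the probability measure on $(-1,1)$ with density $C'(1-t^2)^{-\delta'/2}$, and put

$$\nu=C'q^{\delta'/2-1}(q-\|\cdot-x\|^2)^{-\delta'/2}\mathbf 1_{O_q}.$$

Substituting $s=b+t\sqrt\omega$ and using the symmetry of $\pi'$,

$$U\nu(y)=\mathbb E\Big[(\omega/q)^{1-\delta'/2}\int\max(|t|,|b|/\sqrt\omega)\,\pi'(\mathrm dt);\ \omega>0\Big].$$

This is at most $1$ on $O_q$. By approximation from below, the supremum in (c) is at least $U\nu(0)$. As $\delta'\uparrow2$, the measure $\pi'$ concentrates on $\{\pm1\}$, and Fatou's lemma gives $\liminf U\nu(0)\ge F(q,0)$. ∎

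## S2 Postponed Proofs

### S2.1 Proof of Proposition 1

For Lévy processes it suffices to check Definition 1 at $y=0$. Local uniformity follows because bounded translates of $\phi$ are equicontinuous and have a common compact support.

**(a)** By (4), spheres centered at $0$ are $U$-null. Hence $u(\varepsilon/2)/u(\varepsilon)\to2^{-\delta}$. Taking $n=4^k$ and using monotonicity gives $\log u(r)/\log r\to\delta$. Apply Theorem S1.

**(b)** Take $U(A)=\int_0^\infty\mathbb P(X_t\in A)\,\mathrm dt$. If the rank is $k>\alpha$, then $\mathbb P(\|X_t\|\le R)\le C_R\min(1,t^{-k/\alpha})$, so $U$ is Radon. By scaling, it is symmetric of degree $\alpha$, and $u(r)\sim Cr^\alpha$. Theorem S1, applied to each unit time interval, gives the dimension. Formula (5) follows from

$$\int_0^\infty\mathbf 1\{t^{1/\alpha}\|X_1\|\le1\}\,\mathrm dt=\|X_1\|^{-\alpha}.$$

**(c)** Let $p_1$ be the density of $X^1_1$, and put $\alpha_2=0$ if there is only one block. We study $\int_0^j\mathbb E\phi(X_t/\varepsilon)\,\mathrm dt$ by dominated convergence. Recall that the blocks are independent and that $X^l_t$ has the law of $t^{1/\alpha_l}X^l_1$.

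*Case $\alpha_1<d_1$.* Put $t=\varepsilon^{\alpha_1}s$ and $c_n=\varepsilon^{\alpha_1}$. The normalized integrand tends to $\mathbb E\phi(X^1_s,0)$ and is bounded by $C\min(1,s^{-d_1/\alpha_1})$. The limit is the measure of part (b) for $X^1$.

*Case $\alpha_1=d_1$.* Put $t=\varepsilon^a$ and $c_n=\varepsilon^{\alpha_1}\log(1/\varepsilon)$. The lower limit of integration in $a$ tends to $0$. The normalized integrand is $\varepsilon^{a-\alpha_1}\mathbb E\phi(X_{\varepsilon^a}/\varepsilon)$, which is bounded by $C\min(1,\varepsilon^{a-\alpha_1})$. It tends to $p_1(0)\int\phi(v,0)\,\mathrm dv$ for $\alpha_2<a<\alpha_1$, and to $0$ for $0<a<\alpha_2$ or $a>\alpha_1$. The limit is a positive multiple of Lebesgue measure on $\mathbb R^{d_1}\times\{0\}$.

*Case $\alpha_1>d_1=1$.* Put $t=\varepsilon^{\alpha_2}s$ and $c_n=\varepsilon^\delta$. The first coordinate of $X_t/\varepsilon$ has scale $\varepsilon^{\alpha_2/\alpha_1-1}s^{1/\alpha_1}$, which tends to infinity. The normalized integrand therefore tends to

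$$p_1(0)\,s^{-1/\alpha_1}\,\mathbb E\int_{\mathbb R}\phi(v,X^2_s,0)\,\mathrm dv.$$

It is bounded by $Cs^{-1/\alpha_1}\min(1,s^{-d_2/\alpha_2})$. This is integrable because $\alpha_1>1$ and $1/\alpha_1+1/\alpha_2>1$. The limit measure is symmetric. It has degree $\delta$ because the convergence holds as $\varepsilon\to0$ through all real values, with normalization $\varepsilon^\delta$. ∎

### S2.2 Proof of Proposition 2

Fix a data sequence along which $w_S\to w^*$ and the empirical second moment of $\nabla\ell(w^*,z)$ tends to $J$. For large $n$, we have $\|\nabla\hat{\mathcal R}(w,S)\|\le C\|w-w_S\|$.

**(a)** After a linear change of coordinates, the vectors $\sigma_i(w^*)$, $i\in I_1$, are orthonormal. Put

$$\delta=\alpha_1(w^*),\qquad a=\alpha_1(w_S),\qquad\tilde Y_s=(W_{\varepsilon^as}-w_S)/\varepsilon.$$

Let $X$ be the stable process with exponent $\psi(\xi)=\sum_{i\in I_1}|\langle\sigma_i(w^*),\xi\rangle|^\delta$. Its rank is at least $3$. Let $U$ be its occupation measure and let $c_n=\varepsilon^a$. It suffices to show that, whenever $\tilde Y_0=y_n\to y$,

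$$\mathbb E\int_0^{j\varepsilon^{-a}}\phi(\tilde Y_s)\,\mathrm ds\longrightarrow\mathbb E\int_0^\infty\phi(y+X_s)\,\mathrm ds. \tag{S1}$$

*Step 1: bounded times.* In the generator of $\tilde Y$ at a point $v$, the drift is $O(\varepsilon^a\|v\|)$, and layer $l$ carries the factor $\varepsilon^{a-\alpha_l(w_S+\varepsilon v)}$. Locally uniformly in $v$, this factor tends to $1$ for $l=1$, since $\alpha_1$ is Lipschitz, and to $0$ otherwise. So on each function in $C_b^\infty$, the generator converges locally uniformly to that of $X$.

Let $\tau$ be the exit time of $\tilde Y$ from the ball of radius $R>2\|y\|$ about $0$. Apply Dynkin's formula to $\chi(\cdot/R)$, where $\chi\ge0$ is smooth, vanishes on the ball of radius $1/2$, and equals $1$ outside the unit ball. This gives $\limsup_n\mathbb P(\tau\le s)\le CsR^{-\delta}$. The same formula gives

$$\mathbb E\exp\big(i\langle\xi,\tilde Y_{s\wedge\tau}\rangle+(s\wedge\tau)\psi(\xi)\big)\to e^{i\langle\xi,y\rangle}.$$

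Letting $R\to\infty$ shows that $\tilde Y_s\to y+X_s$ in law. Hence the integrals in (S1) converge over each bounded interval $[0,M]$.

*Step 2: a Lyapunov function.* Let $\rho(w)=(\varepsilon^2+\|w-w_S\|^2)^{1/2}$. We claim that for some $p\in(0,1/2)$, some $c,C>0$, and all large $n$,

$$\mathcal L\rho^{-p}\le C-c\,\rho^{-p-a}\quad\text{on }\mathbb R^d. \tag{S2}$$

On a line with direction $\sigma\ne0$, we have $\rho^2=s^2+r^2$, where $s$ is arclength and $r>0$. Moreover,

$$\log\rho=\int_0^\infty\frac{e^{-k}-e^{-kr}\cos ks}{k}\,\mathrm dk.$$

Applying $A_{\sigma,\alpha}$ under the integral gives

$$A_{\sigma,\alpha}\log\rho=\|\sigma\|^\alpha\int_0^\infty k^{\alpha-1}e^{-kr}\cos ks\,\mathrm dk=\|\sigma\|^\alpha\,\Gamma(\alpha)\,\rho^{-\alpha}\cos(\alpha\varphi),$$

where $\varphi\in[0,\pi/2]$ and $\sin\varphi=|\langle w-w_S,\sigma\rangle|/(\rho\|\sigma\|)$. We deduce that

$$A_{\sigma,\alpha}\rho^{-p}=-p\|\sigma\|^\alpha\rho^{-p-\alpha}\big[\Gamma(\alpha)\cos(\alpha\varphi)+O(p)\big], \tag{S3}$$

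uniformly in $w$, $\varepsilon$, $\sigma$ and $\alpha\in[\alpha_-,2]$.

To justify (S3), scale so that $\rho(w)=\|\sigma\|=1$, and let $g=(1-\rho^{-p})/p-\log\rho$. Within distance $1/2$ of $w$, the $C^2$ norm of $g$ is $O(p)$. Everywhere,

$$|g|\le p\,(\log\rho)^2\max(1,\rho^{-1/2}).$$

Along the line $u\mapsto w+u\sigma$, we have $|u-u_0|\le\rho\le1+|u|$ for some $u_0$. So the integral of $|g|$ against $|u|^{-1-\alpha}\mathbf 1_{|u|>1/2}$ is $O(p)$. Since $c_\alpha\le C(2-\alpha)$, we obtain $A_{\sigma,\alpha}g(w)=O(p)$, which is (S3).

For an orthonormal family of at least three vectors,

$$\sum_{i\in I_1}\cos(\alpha\varphi_i)\ge\sum_{i\in I_1}\cos(2\varphi_i)=|I_1|-2\sum_{i\in I_1}\sin^2\varphi_i\ge1.$$

By continuity, if $r_0$ is small and $n$ is large, then $\sum_{i\in I_1}\|\sigma_i(w)\|^\alpha\cos(\alpha\varphi_i)\ge1/2$ on $\{\rho\le r_0\}$.

Fix a small $p$. On this set, (S3) shows that the first layer contributes at most $-c\rho^{-p-\alpha_1(w)}$. This is at most $-c'\rho^{-p-a}$, because $|\alpha_1(w)-a|\le C\rho$. The other layers contribute $O(\rho^{-p-\alpha_l(w)})$, and the drift contributes $O(\rho^{-p})$. Both are absorbed by decreasing $r_0$. On $\{\rho>r_0\}$ every term is bounded. This proves (S2).

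*Step 3: large times.* Apply Dynkin's formula to $\rho^{-p}$ between times $M\varepsilon^a$ and $2$, and multiply by $\varepsilon^p$. By (S2),

$$c\,\mathbb E\int_M^{2\varepsilon^{-a}}\langle\tilde Y_s\rangle^{-p-a}\,\mathrm ds\le2C\varepsilon^p+\mathbb E\langle\tilde Y_M\rangle^{-p}.$$

By Step 1, the right side tends to $\mathbb E\langle y+X_M\rangle^{-p}$, which vanishes as $M\to\infty$. Since $|\phi|\le C\langle\cdot\rangle^{-p-a}$, (S1) follows.

The argument also applies with constant coefficients and zero drift. Proposition 1(a) then shows that the frozen motion has Hausdorff dimension $\delta$.

**(b)** Transform the iterates linearly so that the limiting batch covariance $J/B$ becomes $I$. Put $Y_k=\sqrt n(w_k-w_S)$ and $h=\eta\sqrt n$. Then $h\to0$ and $\eta/h^2\to0$.

The second moment of the batch gradient is Lipschitz in $w$, and its value at $w_S$ tends to $I$. So the increment $\Xi$ from a state $y$ satisfies

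$$\|\Xi\|\le Ch,\qquad\|\mathbb E\Xi\|\le C\eta\|y\|,\qquad\|\mathbb E\,\Xi\Xi^\top-h^2I\|\le o(h^2)+C\eta\|y\|.$$

If $\|\nabla^ig\|\le C\langle y\rangle^{-1/2-i}$ for $0\le i\le3$, Taylor's formula gives, uniformly in $y$,

$$\mathbb Eg(y+\Xi)-g(y)=\tfrac{h^2}2\Delta g(y)+o(h^2)\langle y\rangle^{-5/2}+O(\eta)\langle y\rangle^{-1/2}. \tag{S4}$$

For $d\ge3$, direct differentiation gives $\Delta\langle y\rangle^{-1/2}\le-\frac14\langle y\rangle^{-5/2}$. Thus, for large $n$, the numbers $e_k=\mathbb E_y\langle Y_k\rangle^{-1/2}\le1$ satisfy

$$e_{k+1}\le(1+C\eta)e_k-\tfrac{h^2}{16}\,\mathbb E_y\langle Y_k\rangle^{-5/2}.$$

Let $N=jT_n+1$, which is of order $1/\eta$. Summing gives $h^2\sum_{k<N}\mathbb E_y\langle Y_k\rangle^{-5/2}\le C$. By Jensen's inequality,

$$\frac1N\sum_{k<N}e_k\le(C\eta/h^2)^{1/5}\to0.$$

Also $e_N\le Ce_k$ for every $k<N$, so $e_N\to0$.

Let $U$ be the occupation measure of standard Brownian motion, and let $\phi\in C_c^\infty$. The Newtonian potential $g=U\phi$ satisfies $\frac12\Delta g=-\phi$ and $\|\nabla^ig\|\le C\langle y\rangle^{2-d-i}$. Summing (S4) and using the three preceding estimates gives

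$$h^2\sum_{k<N}\mathbb E_y\phi(Y_k)=U\phi(y)+o(1),$$

uniformly in $y$. Smooth approximation from above and below extends this to $\phi\in C_c$. This is Definition 1 with $c_n=h^{-2}$. ∎

### S2.3 Proof of Theorem 1

Fix $x$, and put $h_n(q)=\mathbb P(\operatorname{dist}(x,K_n)^2<q)$. We first show that $h_n(q)\to F(q,0)$ for almost every $q$.

*Lower bound.* Let $\nu$ be as in Lemma S2(c). Choose an open ball $O'$ containing its support, with $\overline{O'}\subset O_q$. At the entrance time of $O'$, the process lies in $\overline{O'}$ by right-continuity. The strong Markov property gives

$$\mathbb E_0\int_0^{T_n}\nu(Y^n_t)\,\mathrm dt\le h_n(q)\sup_{y\in\overline{O'}}\mathbb E_y\int_0^{T_n}\nu(Y^n_t)\,\mathrm dt.$$

Divide by $c_n$ and use $U\nu\le1$ on $O_q$. This yields $U\nu(0)\le\liminf h_n(q)$, and hence

$$F(q,0)\le\liminf_nh_n(q)\le1.$$

*Upper bound.* Let $k$ be a continuous probability density with compact support in $(q,\infty)$. By Lemma S2(a) and (b), $U\phi_k=1$ on $\overline{O_q}$. The strong Markov property at the entrance time of $O_q$ gives

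$$\mathbb E_0\int_0^{2T_n}\phi_k(Y^n_t)\,\mathrm dt\ge h_n(q)\inf_{y\in\overline{O_q}}\mathbb E_y\int_0^{T_n}\phi_k(Y^n_t)\,\mathrm dt.$$

Therefore $\limsup h_n(q)\le\int k(q')F(q',0)\,\mathrm dq'$. Take $k$ supported in $(q,q+t)$ and bounded by $2/t$, and let $t\to0$. At each Lebesgue point $q$ of $F(\cdot,0)$, the two bounds agree.

**(i)** Take $k(q)=\lambda e^{-\lambda q}$. By dominated convergence and Lemma S2(b),

$$\mathbb Ee^{-\lambda\operatorname{dist}(x,K_n)^2}=\int_0^\infty k(q)h_n(q)\,\mathrm dq\longrightarrow U\phi_k(0).$$

For this $k$, we have $\phi_k(v)=C_\lambda e^{-\lambda\|v-x\|^2}$ with $C_\lambda$ independent of $x$. At $x=0$ the left side equals $1$, which determines $C_\lambda$.

**(ii)** Multiply (i) by $e^{\lambda\|x\|^2}$ and use (4). With $b=\langle x,\theta\rangle$,

$$\mathbb Ee^{\lambda D_{K_n}(x)}\longrightarrow\frac{\mathbb E\int e^{2\lambda sb-\lambda s^2}|s|^{\delta-1}\,\mathrm ds}{\int e^{-\lambda s^2}|s|^{\delta-1}\,\mathrm ds}=\sum_{j\ge0}\frac{\lambda^j}{j!}\,\frac{[\delta]_j}{[1]_j}\,\mathbb Eb^{2j}.$$

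For the last equality, expand $e^{2\lambda sb}$. Under the normalized weight $e^{-\lambda s^2}|s|^{\delta-1}$, the variable $s$ is symmetric and $2\lambda s^2\sim\chi^2_\delta$. Also $(2j)!=2^jj!\,[1]_j$.

The variables $D_{K_n}(x)$ lie in $[0,\|x\|^2]$. Every subsequential limit has the moment generating function above, so (7) holds. The uniform local Lipschitz bound makes the convergence locally uniform. The case $j=1$ gives $\mathbb ED_{K_n}(x)\to x^\top Px$, and thus $0\preceq P\preceq I$.

For every $u\in\mathbb R^d$, the definition of $D_K$ as a supremum gives

$$D_{K_n}(x+u)\ge D_{K_n}(x)+2\langle u,\Pi_{K_n}(x)\rangle.$$

Take expectations. Every limit point of the bounded sequence $2\,\mathbb E\Pi_{K_n}(x)$ is then a subgradient of $x\mapsto x^\top Px$ at $x$, so it equals $2Px$.

**(iii)** By (7), dominated convergence, and the independence of $\|Z\|$ and $Z/\|Z\|$,

$$\mathbb E\big[\|Z\|^{2i}D_{K_n}(Z)^j\big]\longrightarrow\frac{[\delta]_j}{[1]_j}\,\mathbb E\big[\|Z\|^{2i}Z_1^{2j}\big]=\frac{[d]_{i+j}\,[\delta]_j}{[d]_j}. \tag{S5}$$

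Note that $\delta=\operatorname{tr}P\le d$. Let $A\sim\chi^2_\delta$ and $A'\sim\chi^2_{d-\delta}$ be independent. Since $A/(A+A')$ is independent of $A+A'$, the limit in (S5) equals $\mathbb E[(A+A')^iA^j]$. This joint law has exponential moments near the origin, so the method of moments applies. ∎

### S2.4 Proof of Theorem 2

The rank of $L$ is at least that of $X$, so $\dim_{\mathrm H}\mathcal W=\alpha$ by Proposition 1(b). Let $K$ be the closed range of $X$. Theorem 1, applied in $\mathbb R^m$, gives

$$\mathbb E\,\Pi_K(x)=Px,\qquad\mathbb E\operatorname{dist}(x,K)^2=x^\top(I-P)x$$

for every $x$. Expanding the squares gives

$$mG(w)=m\sigma^2-\|\xi\|^2+2\langle\xi,\Phi w-f\rangle. \tag{S6}$$

**(i)** We have $\Phi\hat w=\Phi w_0+\Pi_K(r+\xi)$. Conditioning on $\xi$ in (S6),

$$m\,\mathbb EG(\hat w)=2\,\mathbb E\langle\xi,P(r+\xi)\rangle=2\sigma^2\delta.$$

Similarly, $m\,\mathbb E\hat{\mathcal R}(\hat w)=r^\top(I-P)r+\sigma^2(m-\delta)$. Adding these identities gives the risk.

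**(ii)** By (S6), the supremum equals

$$\frac1m\sup_{v\in K}\big(2\langle\xi,v\rangle-\lambda\|v\|^2\big)=\frac{\sigma^2}{\lambda m}\,D_{\lambda K/\sigma}(\xi/\sigma).$$

The set $\lambda K/\sigma$ has the law of $K$. Apply Theorem 1(iii).

**(iii)** The residuals satisfy $x_0=r+\xi$ and $x_{i+1}=x_i-\Pi_{K^i}(x_i)$, where the $K^i$ are independent copies of $K$. Hence $\mathbb E[x_N\mid\xi]=(I-P)^N(r+\xi)$. Insert $\Phi w=y-x_N$ in (S6) and take expectations. The inequality follows from $1-(1-t)^N\le Nt$ on $[0,1]$. ∎

### S2.5 Proof of Theorem 3

Introduce the local coordinates $w(v)=w_S+H^{-1/2}v/\sqrt n$, and put

$$K_n=\sqrt nH^{1/2}(\mathcal W_S-w_S),\qquad a=\sqrt nH^{1/2}(w^*-w_S),\qquad\zeta=-\sqrt nH^{-1/2}\nabla\hat{\mathcal R}(w^*,S').$$

Write $D_n=D_{K_n}$ and $\hat w=w(\hat v)$. Let $\tilde w=w(\tilde v)$ minimize $\mathcal R$ on $\mathcal W_S\cap\Theta$. Call a sequence of random vectors *tame* if it is bounded in every $L^p$ with $p<\infty$. Random $o(1)$ terms below tend to zero in $L^1$.

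*Step 1: localization.* The Hessians of $\ell$ are uniformly bounded and Lipschitz. Apply Hoeffding's inequality on a fixed finite net of $\Theta$. Outside an event of probability $O(e^{-cn})$, both empirical risks and $\mathcal R$ are then $\lambda_0$-strongly convex on $\Theta$, for some $\lambda_0>0$.

For such a function $g$ and points $w,w'\in\Theta$, the inequality $g(w')\le g(w)$ implies $\|w'-w\|\le2\|\nabla g(w)\|/\lambda_0$. Apply this to the pairs $(w^*,w_S)$, $(w_S,\hat w)$ and $(w_S,\tilde w)$, with the training, validation and population risks respectively.

The gradients are Lipschitz, and $\sqrt n$ times either empirical gradient at $w^*$ is tame. On the exceptional event, all rescaled vectors are $O(\sqrt n)$. Hence $a$, $\zeta$, $\hat v$ and $\tilde v$ are tame.

Expanding $\nabla\hat{\mathcal R}(w_S,S)=0$ gives $a=\sqrt nH^{-1/2}\nabla\hat{\mathcal R}(w^*,S)+o_{\mathbb P}(1)$. The vectors $a$ and $\zeta$ are independent, and they converge in law to $\mathcal N(0,Q)$ and $\mathcal N(0,Q/\gamma)$.

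*Step 2: quadratic approximation.* Let $v$ be tame, with $w(v)\in\Theta$. The third derivatives are bounded, and $\nabla^2\hat{\mathcal R}(w^*,S')\to H$ in $L^2$. Taylor's formula therefore gives

$$\begin{aligned}2n\big[\mathcal R(w(v))-\mathcal R(w^*)\big]&=\|v-a\|^2+o(1),\\ 2n\big[\hat{\mathcal R}(w(v),S')-\hat{\mathcal R}(w^*,S')\big]&=\|v-a-\zeta\|^2-\|\zeta\|^2+o(1).\end{aligned} \tag{S7}$$

The vectors $\Pi_{K_n}(a+\zeta)$ and $\Pi_{K_n}(a)$ are tame. They correspond to points of $\Theta$ except on events whose probability decays faster than every power of $n$, and on those events we replace them by $0$. Comparing them with $\hat v$ and $\tilde v$ in (S7) yields

$$\begin{aligned}2\langle a+\zeta,\hat v\rangle-\|\hat v\|^2&=D_n(a+\zeta)+o(1),\\ 2n\big[\hat{\mathcal R}(w_S,S')-\hat{\mathcal R}(\hat w,S')\big]&=D_n(a+\zeta)+o(1),\\ 2n\big[\mathcal R(\tilde w)-\mathcal R(w^*)\big]&=\|a\|^2-D_n(a)+o(1).\end{aligned} \tag{S8}$$

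*Step 3: limit laws.* Let $x_n$ be a tame function of $(S,S')$ that converges in law to $x_\infty$. Given $S$, the set $K_n$ is independent of $S'$. By H2, almost surely $\mathbb E[D_n(x)^j\mid S]$ converges locally uniformly to the right side of (7). It is also bounded by $\|x\|^{2j}$. Hence

$$\mathbb E\big[\|x_n\|^{2i}D_n(x_n)^j\big]\longrightarrow\frac{[\delta]_j}{[1]_j}\,\mathbb E\big[\|x_\infty\|^{2i}\langle x_\infty,\theta\rangle^{2j}\big], \tag{S9}$$

with $\theta$ independent of $x_\infty$.

If $Q=I$, the limits of $a$ and $a+\zeta$ are $\mathcal N(0,I)$ and $\mathcal N(0,(1+1/\gamma)I)$. Then (S5), (S8) and (S9) prove (10).

*Step 4: expectations.* For general $Q$ and every real $s$, (S9) gives

$$\mathbb ED_n\big(a+(1+s)\zeta\big)\longrightarrow\operatorname{tr}(PQ)\Big(1+\frac{(1+s)^2}\gamma\Big). \tag{S10}$$

Since $\hat v\in K_n$, the first line of (S8) implies

$$D_n\big(a+(1+s)\zeta\big)\ge D_n(a+\zeta)+2s\langle\zeta,\hat v\rangle+o(1).$$

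Therefore

$$\limsup_n\,2s\,\mathbb E\langle\zeta,\hat v\rangle\le\frac{(2s+s^2)\operatorname{tr}(PQ)}\gamma.$$

Letting $s\to0$ from both sides shows that $\mathbb E\langle\zeta,\hat v\rangle\to\operatorname{tr}(PQ)/\gamma$.

Now subtract the two lines of (S7) at $v=\hat v$. Since $\mathbb E\hat{\mathcal R}(w^*,S')=\mathcal R(w^*)$ and $\mathbb E\langle\zeta,a\rangle=0$, we obtain

$$n\,\mathbb E\big[\mathcal R(\hat w)-\hat{\mathcal R}(\hat w,S')\big]=\mathbb E\langle\zeta,\hat v\rangle+o(1),$$

which is (8).

Finally, by (S8) and (S10) with $s=0$,

$$\mathbb E\big[\hat{\mathcal R}(w_S,S')-\hat{\mathcal R}(\hat w,S')\big]=\frac{\operatorname{tr}(PQ)}2\Big(\frac1n+\frac1m\Big)+o\Big(\frac1n\Big).$$

Subtracting this from (8), and using $\mathbb E\hat{\mathcal R}(w_S,S')=\mathbb E\mathcal R(w_S)$, gives (9). ∎
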